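# The Price of Variable Reuse in Backward Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floating-point program is backward stable if its output is always the exact answer for a slightly perturbed input. Arithmetic expressions that use each variable once have this property, and Zielinski and Hsu recently automated its proof for many expressions that reuse variables. We prove lower bounds for every such analysis. Our programs contain only variables, additions and multiplications. They run in binary round-to-nearest-even arithmetic without underflow or overflow, and stability means a backward error of $O(\varepsilon)$ as the precision grows. First, stability is coNP-hard even when each variable occurs at most twice. Second, it is undecidable, and in fact $\Sigma^0_2$-complete, for programs with two variables of which only one is reused. Hence no sound analysis certifies all stable programs. Third, no computable function of program size bounds the optimal error constants of stable programs. Two variables are necessary for undecidability: with one variable, we give an exact, decidable criterion.

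## 1 Introduction

Backward error analysis explains the rounding errors of a computation as a perturbation of its input. The explanation is easy to find when each variable is used once, and the type system of Bean [9] is built on this fact. When a variable is reused, its occurrences may need different perturbations. Zielinski and Hsu [19] address this difficulty with relational backward error lenses, a category **Shel** of such lenses, and a tool **eggshel** that searches for them. The tool reports bounds $\alpha\varepsilon$, where $\varepsilon$ is essentially the unit roundoff and $\alpha$ does not depend on the precision.

Zielinski and Hsu point out that their tool may miss stable programs, and they propose adding rules to cover more. In this work, we ask how far that process can go. We use a fragment of their input language with no constants, subtraction, square roots, branches or loops, and obtain the following picture.

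| Programs | Backward stability |
|---|---|
| no reused variable, or only additions, or only multiplications | always holds |
| one variable | decidable |
| every variable used at most twice | coNP-hard |
| two variables, one of them used once | $\Sigma^0_2$-complete |

The last row concerns actual round-to-nearest-even arithmetic, with unbounded exponents and growing precision. Stability is decidable if rounding errors are instead modeled as arbitrary small reals, and any given bound can be checked by exhaustion in a single finite format.

**Contribution 1: Tests for Stability.** In Section 3, we give a sufficient condition for stability and a sufficient condition for instability. They settle the first two rows of the table.

**Contribution 2: Two Uses per Variable.** In Section 4, we prove coNP-hardness when every variable is used twice. This result also holds in Olver's error model [14], which underlies Bean and **eggshel**.

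**Contribution 3: One Reused Variable.** In Sections 5 and 6, we prove our main theorem, for programs that evaluate a polynomial in $x$ and multiply the result by $y$. Deciding their stability is strictly harder than the halting problem. Their optimal constants, when finite, have no computable bound in terms of program size. It is even undecidable whether such a program is stable or has *infinite* backward error at every large precision, given that one of the two holds.

## 2 Background

In this section, we fix the arithmetic, define stability, and preview the main construction.

### 2.1 Floating-Point Arithmetic

For a precision $p\ge2$, let $u=2^{-p}$ and $\varepsilon=u/(1-u)$. The *floats* are
$$\mathbb F=\{a2^j: a,j\in\mathbb Z,\ |a|<2^p\}.$$
Let RN denote rounding to the nearest float, with ties to even, and let $\oplus,\ominus,\otimes$ be the rounded operations. We abbreviate
$$R(a,b)=(a\oplus b)\ominus a.$$
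We use three standard facts.

- **(R1)** $\mathrm{RN}(z)=z\exp(\delta)$ with $|\delta|\le\varepsilon$. RN is monotone and commutes with multiplication by $\pm2^j$.
- **(R2)** The floats in $[2^{j-1},2^j]$ are the multiples of $u2^j$ in that interval. Ties go to the even multiple.
- **(R3)** For floats $a,b$, we have $R(0,b)=b$ and $|R(a,b)|\le2|b|$. If $|b|<u|a|/2$, then $a\oplus b=a$, so $R(a,b)=0$.

*Olver's model* retains only the bound $|\delta|\le\varepsilon$, with a separate arbitrary $\delta$ for each operation.

### 2.2 Programs and Backward Stability

A *program* is an expression
$$e::=x\mid \mathbf{add}\ e\ e\mid\mathbf{mul}\ e\ e,$$
where $x$ ranges over variables. We write $|e|$ for its number of operations, $f$ for its exact polynomial, and $\tilde f$ for the function computed with $\oplus$ and $\otimes$. The polynomial $f$ has nonnegative coefficients, and $f(0)=0$. Inputs may have either sign.

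As in [19], we use the relative precision metric. The distance $RP(a,b)$ is $|\ln(a/b)|$ if $ab>0$, is $0$ if $a=b=0$, and is infinite otherwise.

**Definition 2.1.** A *witness* for $x\in\mathbb F^n$ is a point $\tilde x\in\mathbb R^n$ with $f(\tilde x)=\tilde f(x)$. Put
$$\mathrm{be}_p(e)=\sup_{x\in\mathbb F^n}\ \inf_{\text{witnesses }\tilde x}\ \max_i RP(x_i,\tilde x_i),\qquad \kappa(e)=\limsup_{p\to\infty}\frac{\mathrm{be}_p(e)}{\varepsilon},$$
where $\inf\emptyset=\infty$. The program is *stable* if $\kappa(e)<\infty$. It is *uniformly stable* if $\sup_{p\ge2}\mathrm{be}_p(e)/\varepsilon<\infty$.

The first notion is the usual asymptotic one (see [1]). The second is what a precision-independent bound $\alpha\varepsilon$ establishes. Our complexity results hold for both.

Constants in $O(\cdot)$, and the threshold in "for large $p$", may depend on the program. They never depend on $p$ or on the input.

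### 2.3 A Motivating Example

Let $h=\mathbf{add}\ x\ (\mathbf{mul}\ x\ x)$, and consider $\mathbf{mul}\ y\ (\mathbf{mul}\ h\ h)$, which implements $y(x+x^2)^2$. This program is stable. Away from $x=-1$, the computed value of $h$ has a small relative error, which we push onto $y$. Near $x=-1$, the derivative of $x+x^2$ is close to $-1$, so we push the error onto $x$.

Now add to $h^2$ a second summand whose exact value is a square that vanishes at $-1$. The exact function remains nonnegative for $y>0$. If rounding ever makes the sum negative, then no witness lies at finite distance. We will arrange for this to happen when the low-order bits of $x$ encode a solution of a Diophantine equation. Most of the work lies in keeping the program stable on every other input.

## 3 Tests for Stability

### 3.1 Occurrences and Flows

Let $\hat f$ be the polynomial obtained from a program by treating every occurrence $o$ of a variable as a separate variable $z_o$. Write $v(o)$ for the original variable. The following is the classical argument behind Bean.

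**Lemma 3.1.** *For every input $x$ and real $\theta$, there are shifts $\lambda_o$ with $|\lambda_o|\le|e|\varepsilon+|\theta|$ such that*
$$\tilde f(x)\exp(\theta)=\hat f\big((x_{v(o)}\exp(\lambda_o))_o\big).$$
*This holds for all errors allowed by Olver's model.*

*Proof.* Induct on $e$. For a variable, take $\lambda=\theta$. Otherwise let $\delta$ be the error of the last operation. For an addition, pass $\theta+\delta$ to both operands. For a multiplication, pass $\theta+\delta$ to one operand and $0$ to the other. ∎

Since the coefficients of $\hat f$ are nonnegative, it follows that
$$|\tilde f(x)-f(x)|=O(u)\,f(|x|).\tag{1}$$

To prove stability, we must reconcile the shifts on different occurrences of a variable. Define the *flow* of an occurrence as $\varphi_o(z)=z_o\,\partial\hat f/\partial z_o$. Since $\hat f$ is multilinear, this is the sum of its monomials that contain $z_o$. Call $z$ *consistent* if all occurrences of each variable have the same sign in $\{-,0,+\}$.

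**Lemma 3.2 (Flow Test).** *Suppose there is $\mu>0$ such that every consistent $z$ satisfies*
$$\max_v\Big|\sum_{o:\,v(o)=v}\varphi_o(z)\Big|\ \ge\ \mu\max_o|\varphi_o(z)|.\tag{2}$$
*Then $e$ is uniformly stable, even in Olver's model.*

*Proof.* Take $x,\theta,\lambda$ as in Lemma 3.1. For $r\in[0,1]$ and $s\in\mathbb R^n$, let $\Psi(r,s)$ be the value of $\hat f$ at the consistent point
$$z_o=x_{v(o)}\exp\big(s_{v(o)}+(1-r)\lambda_o\big).$$
The components of $\nabla_s\Psi$ are the sums in (2), and $\partial_r\Psi=-\sum_o\lambda_o\varphi_o$. Hence $|\partial_r\Psi|\le\Lambda\|\nabla_s\Psi\|_2$, where $\Lambda=\|\lambda\|_1/\mu$.

For $\zeta>0$, solve
$$s'(r)=-\frac{\partial_r\Psi\ \nabla_s\Psi}{\|\nabla_s\Psi\|_2^2+\zeta^2},\qquad s(0)=0.$$
The right side is smooth and has norm at most $\Lambda$. So the solution exists on $[0,1]$, and $\|s(1)\|_2\le\Lambda$. Along it,
$$\Big|\frac{d\Psi}{dr}\Big|=\frac{|\partial_r\Psi|\,\zeta^2}{\|\nabla_s\Psi\|_2^2+\zeta^2}\le\frac{\Lambda\zeta}2.$$
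Let $s^*$ be a limit point of $s(1)$ as $\zeta\to0$. Then $\Psi(1,s^*)=\Psi(0,0)$. Thus $\tilde x_v=x_v\exp(s^*_v)$ satisfies $f(\tilde x)=\tilde f(x)\exp(\theta)$, and its distance from $x$ is at most
$$\Lambda\le(|e|+1)(|e|\varepsilon+|\theta|)/\mu.$$
Now take $\theta=0$. ∎

### 3.2 Critical Points

A vanishing derivative is a familiar obstruction to backward stability [1; 18, Lecture 15]. We need the following form.

**Lemma 3.3 (Critical Point Test).** *Suppose $f(\xi)\ne0$ and $\xi_v\,\partial_vf(\xi)=0$ for all $v$. Then no implementation of $f$ with outputs in $\mathbb F$ is stable.*

*Proof.* The polynomial $r\mapsto f(r\xi)$ is nonconstant, because $f(0)=0$. For large $p$, we can therefore choose $r_p\to1$ so that $f(r_p\xi)$ is the midpoint of two consecutive floats. By (R2), its distance from $\mathbb F$ is $\Omega(u)$.

Round $r_p\xi$ componentwise to obtain an input. A witness $\tilde x$ at distance $O(\varepsilon)$ would satisfy $\tilde x=r_p\xi+O(u)$, with $\tilde x_v=0$ whenever $\xi_v=0$. The partial derivatives in the remaining coordinates vanish at $\xi$. So $f(\tilde x)=f(r_p\xi)+o(u)$, which is not a float for large $p$. ∎

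### 3.3 Easy Fragments

**Theorem 3.4.**

1. *A program is uniformly stable if it reuses no variable, uses only additions, or uses only multiplications.*
2. *A program in one variable is stable if and only if $f'$ has no nonzero real root. This condition is decidable.*

*Proof.* In each case of part 1, all flows of a given variable have the same sign at a consistent point. So (2) holds with $\mu=1$.

For part 2, suppose $f'(\xi)=0$ with $\xi\ne0$. If $f(\xi)=0$, replace $\xi$ by a maximizer of $|f|$ between $0$ and $\xi$. Lemma 3.3 now gives instability.

Conversely, suppose $f'$ has no nonzero real root. By Rolle's theorem, neither does $f$. The functions $f(|x|)/|f(x)|$ and $xf'(x)/f(x)$ are continuous and nonzero for $x\neq0$, and have finite positive limits at $0$ and $\pm\infty$. Both therefore lie between positive constants. By the first bound and (1), $\tilde f(x)=f(x)\exp(O(u))$ for large $p$. By the second, the derivative of $s\mapsto\ln|f(x\exp s)|$ is bounded below by a positive constant. Some $s=O(u)$ thus gives a witness. The input $0$ is its own witness. Sturm's theorem decides the condition. ∎

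## 4 Using Every Variable Twice

We now allow one more use of each variable than an affine type system does.

**Theorem 4.1.** *Stability and uniform stability are coNP-hard for programs in which each variable occurs exactly twice. This holds under round-to-nearest and in Olver's model.*

We reduce from positive one-in-three satisfiability, which is NP-complete [16]. An instance is a nonempty family $\mathcal T$ of three-element sets with union $\{1,\dots,n\}$. A *solution* is a set $X$ that meets every $T\in\mathcal T$ exactly once.

Let $e_{\mathcal T}$ be the following expression, with its sums and products bracketed in any way:
$$\prod_iq_i\prod_Tw_Tw'_T\ +\ \sum_T(w_T+w'_T)\Big(\sum_{i\in T}l_{iT}\Big)\ +\ \sum_iV_i,$$
where
$$V_i=q_i(a_ia'_ic_i+b_ib'_i)+(a_i+a'_i)\prod_{T\ni i}l_{iT}+c_i+b_i+b'_id_i+d_i.$$
It has linear size, and every variable occurs twice. Intuitively, the first product sends the same flow through every $q_i$. Inside $V_i$, that flow must take exactly one of two branches, because the branches require opposite signs of $q_i$. The next two lemmas prove the theorem.

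**Lemma 4.2.** *If $\mathcal T$ has no solution, then $e_{\mathcal T}$ passes the flow test.*

*Proof.* Suppose (2) fails for every $\mu>0$. Take consistent points that violate it with $\mu\to0$, and divide the flows at each point by their largest absolute value. Pass to a subsequence on which these normalized flows converge and the signs of all variables are constant. The limiting flows are not all zero, and the two limiting flows of each variable sum to zero.

Let $\gamma$ be the limiting flow of the occurrences in the first product. Let $-\alpha_i$ and $-\beta_i$ be the limiting flows of the first occurrences of $c_i$ and $b_i$. These are the normalized limits of the monomials $q_ia_ia'_ic_i$ and $q_ib_ib'_i$. They determine all the limiting flows:

| Variable | First occurrence | Second occurrence |
|---|---|---|
| $q_i$ | $\gamma$ | $-\alpha_i-\beta_i$ |
| $a_i,a'_i,c_i$ | $-\alpha_i$ | $\alpha_i$ |
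| $b_i,b'_i$ | $-\beta_i$ | $\beta_i$ |
| $d_i$ | $\beta_i$ | $-\beta_i$ |
| $l_{iT}$ | $-2\alpha_i$ | $2\alpha_i$ |
| $w_T,w'_T$ | $\gamma$ | $-\gamma$ |

The first row gives $\alpha_i+\beta_i=\gamma$. The summand indexed by $T$ equals both the sum of its $w$-flows and the sum of its $l$-flows. Hence $\sum_{i\in T}\alpha_i=\gamma$.

Suppose $\alpha_i\ne0$. The second occurrences show that $c_i$ has the sign of $\alpha_i$ and that $a_i,a'_i$ have equal signs. Since $q_ia_ia'_ic_i$ has the sign of $-\alpha_i$, we get $q_i<0$.

Suppose $\beta_i\ne0$. Then $b_i$ and $b'_id_i$ have the sign of $\beta_i$, while $d_i$ has the opposite sign. So $b'_i<0$. Since $q_ib_ib'_i$ has the sign of $-\beta_i$, we get $q_i>0$.

Therefore $\alpha_i\beta_i=0$, and $\{\alpha_i,\beta_i\}=\{0,\gamma\}$. Some limiting flow is nonzero, so $\gamma\ne0$. But then $X=\{i:\alpha_i=\gamma\}$ is a solution. ∎

**Lemma 4.3.** *If $\mathcal T$ has a solution, then $e_{\mathcal T}$ is not stable.*

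*Proof.* Let $X$ be a solution and $\sigma=(-1)^{|X|}$. Define $\xi$ as follows, with all unlisted coordinates zero:

- $w_T=w'_T=-\sigma$ for all $T$;
- $q_i=-1$, $a_i=a'_i=c_i=\sigma$ and $l_{iT}=1$ for $i\in X$;
- $q_i=1$, $b_i=\sigma$, $b'_i=-1$ and $d_i=-\sigma$ for $i\notin X$.

The flows at $\xi$ are those in the table, with $\gamma=\sigma$. Here $(\alpha_i,\beta_i)$ is $(\sigma,0)$ for $i\in X$ and $(0,\sigma)$ otherwise. Hence $\xi_v\partial_vf(\xi)=0$ for every $v$. Moreover, $V_i$ equals $2\sigma$ for $i\in X$ and $0$ otherwise, so
$$f(\xi)=\sigma(1-2|\mathcal T|+2|X|).$$
This integer is odd, hence nonzero, and Lemma 3.3 applies. ∎

## 5 Diophantine Equations in a Single Float

Our main theorem needs the finer structure of rounding. In this section, we temporarily allow subtraction and the constant $1$. We build expressions whose exact value is zero, but whose computed value detects solutions of a Diophantine equation.

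Fix a computably enumerable set $S\subseteq\mathbb N$. All constructions are computable from an index for $S$. The Davis–Putnam–Robinson–Matiyasevich theorem [12] says that every computably enumerable set of integers is, effectively, a projection of the integer zero set of an integer polynomial. So we can compute $P\in\mathbb Z[a_0,\dots,a_n]$ with
$$\{a_0\in\mathbb Z:\ \exists a_1,\dots,a_n\in\mathbb Z,\ P(a_0,\dots,a_n)=0\}=\{2^s:s\in S\}.$$

### 5.1 Integer Terms

We first unpack all the unknowns from one integer. Let $[z]$ be the integer nearest to $z$, with ties to even. For an integer $A\ne0$, let $\mathrm{top}(A)$ be the power of two satisfying
$$\mathrm{top}(A)/2<3|A|<\mathrm{top}(A).$$
The factor $3$ keeps both inequalities strict. Define
$$\langle B\mid A\rangle=\mathrm{top}(A)\,[B/\mathrm{top}(A)],\qquad\langle B\mid0\rangle=B.$$
Note that $\langle3A\mid A\rangle=\mathrm{sign}(A)\,\mathrm{top}(A)$ for $A\neq0$. A *term* is built from one integer variable $K$ and the constant $1$ using $+$, $-$, $\times$ and $\langle\cdot\mid\cdot\rangle$.

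**Lemma 5.1.** *We can compute terms $Q,A,C,\Phi$ with the following properties.*

1. *For every odd $K$, the number $|Q|$ is a power of two, $3|K|<|Q|<6|K|$, and $C\ne0$. If $\Phi=0$, then $A/C=2^s$ for some $s\in S$.*
2. *For every $s\in S$ and all large $L$, some positive $K\equiv1\pmod4$ gives $Q=2^L$, $\Phi=0$ and $A/C=2^s$.*

*Proof.* The leading bits of $K$ will specify a base, and the trailing digits will be the unknowns. Put
$$Q=\langle3K\mid K\rangle,\qquad W=\langle3(Q-3K)\mid Q-3K\rangle.$$
For odd $K$, we have $0<|Q-3K|<|Q|/2$. So $|W|$ is a power of two at most $2|Q|$, and $B=2Q/W$ is a nonzero integer. Define the integers
$$N_i=[K/(4B^i)]\quad(0\le i\le n+1),\qquad a_i=N_i-BN_{i+1}\quad(0\le i\le n).$$
Since $\mathrm{top}((2Q)^i)=4|2Q|^i$ and $[\cdot]$ is an odd function,
$$\langle KW^i\mid(2Q)^i\rangle=4(2Q)^iN_i.$$
Let $C=4W(2Q)^{n+1}$. The last identity shows that $CN_i$ and $CBN_{i+1}$, and hence $Ca_i$, are given by terms for $i\le n$. So are
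$$A=Ca_0,\qquad\Phi=C^{\deg P}P(a_0,\dots,a_n).$$
This proves part 1.

For part 2, take an integer root $(b_0,\dots,b_n)$ of $P$ with $b_0=2^s$, and a power of two $B\ge8\max_i|b_i|$. For large $L$, put $Q=2^L$ and $W=2Q/B$. Every integer $K$ with
$$Q-W/3<3K<Q-W/6$$
gives these values to the terms $Q$ and $W$. The length of this interval tends to infinity with $L$. So it eventually contains an integer
$$K=1+4\sum_{j=0}^{n+1}b_jB^j$$
with $b_{n+1}\in\mathbb Z$. For $i\le n+1$, the number $K/(4B^i)$ differs from $\sum_{j\ge i}b_jB^{j-i}$ by at most $\frac14+\frac17<\frac12$. Hence $N_i$ equals that sum, and $a_i=b_i$ for $i\le n$. ∎

### 5.2 Simulating Terms

A *signed expression* $E$ is built from $x$ and $1$ using $\oplus,\ominus,\otimes$. We write $\tilde E$ for its computed value, and powers denote repeated $\otimes$. Its *exact value* is the polynomial obtained by omitting all rounding.

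From now on, $t=x+1$. For the rest of this section, $x$ is a float with $|t|\le1/4$. By (R2), $t$ is a multiple of $u$.

Our expressions cannot mention the precision, so they must recover $u$ from the input. Put
$$\tau=x\oplus1,\qquad\eta=\tau\ominus R(1,\tau).$$
The exact value of $\eta$ is zero, and $\tilde\tau=t$. If $t\le0$ or $t/u$ is even, then $1+t$ is a float and $\tilde\eta=0$. Otherwise $1+t$ is a tie, and (R2) gives
$$\tilde\eta=u\ \text{ if }t/u\equiv1\pmod 4,\qquad\tilde\eta=-u\ \text{ if }t/u\equiv3\pmod4.$$
In these two cases we call $x$ *coded*, and its *code* is the odd integer $K=t/\tilde\eta$. A positive $K\equiv1\pmod4$ with $Ku\le1/4$ is the code of the float $-1+Ku$.

**Lemma 5.2.** *For every term $\Theta$, we can compute a signed expression $E_\Theta$ and integers $c\ge2$ and $d\ge1$ such that, for large $p$,*
$$\tilde E_\Theta=\tilde\eta^{\,d}\,\Theta(K)$$
*at every coded $x$ with $|K|^c\le1/u$.*

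*Proof.* Since $|\langle B\mid A\rangle|\le2|B|$, we can compute $c\ge2$ such that every subterm is $O(|K|^{c/2})$. On the stated inputs, every subterm is then $O(u^{-1/2})$.

We proceed by induction on subterms. Represent $K$ by $\tau$ and $1$ by $\eta$. We may always increase $d$ by multiplying by $\eta$, which is exact. Products, and sums and differences with equal $d$, are exact as well: each result is a power of two times an integer of magnitude below $1/u$.

For $\langle B\mid A\rangle$, arrange expressions with values $\tilde\eta^{\,d}\,3A$ and $\tilde\eta^{\,d+1}B$, and apply $R$ to them. By (R1), the result is $\tilde\eta^{\,d}R(3A,\tilde\eta B)$. If $A=0$, this is $\tilde\eta^{\,d+1}B$, as required.

Suppose $A\ne0$. Since $|\tilde\eta B|<1$, the magnitude of $3A+\tilde\eta B$ lies between $\mathrm{top}(A)/2$ and $\mathrm{top}(A)$. The floats there are the multiples of $u\,\mathrm{top}(A)$. This spacing is a power of two at most $1/2$, so the integer $3A$ is an even multiple of it. Hence
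$$\mathrm{RN}(3A+\tilde\eta B)=3A+\tilde\eta\,\langle B\mid A\rangle.$$
Subtracting $3A$ is exact, and the result is $\tilde\eta^{\,d+1}\langle B\mid A\rangle$. ∎

### 5.3 Detectors

Perturbing $x$ by $u$ changes $t^{2k}$ by roughly $u|t|^{2k-1}$. Our final programs will be able to absorb errors of that size, which motivates the following definition. Given $k$, call a signed expression $Z$ *quiet* if, for large $p$ and all floats $x$ with $|t|\le1/4$,
$$\tilde Z^2=O(u|t|^{2k-1}),\qquad\text{and}\qquad\tilde Z=0\ \text{ whenever }|t|\le pu.$$

**Lemma 5.3.** *We can compute $k\ge2$ and signed expressions $Z_0,Z_1$ with exact value zero such that:*

1. *$\tilde Z_0$ and $\tilde Z_1$ are $O(u^2)$ for $|t|\le1/4$.*
2. *$Z_0$ is quiet if $S$ is empty, and $Z_1$ is quiet if $S$ is finite.*
3. *If $S$ is nonempty, there is a fixed integer $K>0$ such that $\tilde Z_0^2/t^{2k}\to\infty$ at $x=-1+Ku$ as $p\to\infty$.*
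4. *For each $s\in S$, there are precisions $p\to\infty$ and integers $K\to\infty$ with $K^2u\to0$ such that $\tilde Z_1^2\ge2^st^{2k}/K$ at $x=-1+Ku$.*

*Proof.* Apply Lemma 5.2 to $Q,A,C,\Phi$, enlarging $c$ and $d$ so that they are the same for all four. Put
$$J=2c+1,\qquad\ell=2d(J+1)+4,\qquad k=2\ell+5,$$
and define
$$\begin{aligned}
Y&=(\eta^2\otimes E_A\otimes E_Q^{\,J})\ominus(\eta^{dJ}\otimes E_C),\\
D_0&=E_\Phi^2,\qquad D_1=E_\Phi^2\oplus Y^2,\\
T&=\eta^c\otimes\tau^{k-1-c},\qquad Z_i=R(D_i,T).
\end{aligned}$$
Intuitively, $T$ is a small signal that is rounded away unless the test $D_i$ returns zero. The extra test $Y$ ties the size of the signal to the decoded element of $S$.

The exact values of $\eta$, $T$ and $Z_i$ are zero. By (R3), $|\tilde Z_i|\le2|\tilde T|=O(u^c)$, which proves part 1. If $x$ is not coded, then $\tilde T=\tilde Z_i=0$. If $x$ is coded, put $\rho=u^{-2}|K|^{-J}$. Then
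$$\tilde T^2=(1+O(u))\,u^{2c}|t|^{2k-2-2c}=(1+O(u))\,\rho\,u|t|^{2k-1}.\tag{3}$$

*The tests are exact when $\rho\ge1$.* In this range, $|K|^c\le1/u$, so Lemma 5.2 applies. In each operand of the subtraction defining $Y$, all factors but one are signed powers of two. The operands are therefore computed exactly, and their difference is
$$\tilde\eta^{\,d(J+1)}(u^2AQ^J-C).$$
This difference and $\tilde E_\Phi$ are integer multiples of $u^{\ell/2}$. By monotonicity of rounding, each $\tilde D_i$ is either zero or at least $u^\ell$. Moreover,
$$\tilde D_0=0\iff\Phi=0,\qquad\tilde D_1=0\iff\Phi=0\ \text{ and }\ u^2(A/C)Q^J=1.$$
Also $|t|\le u^{1/2}$, so $\tilde T=O(u^{(k-1)/2})=O(u^{\ell+2})$. For large $p$ and $\rho\ge1$, (R3) now gives
$$\tilde Z_i=\begin{cases}\tilde T&\text{if }\tilde D_i=0,\\0&\text{otherwise.}\end{cases}\tag{4}$$

*Part 2.* If $S$ is empty, then $\Phi$ never vanishes at a code, so $\tilde Z_0\ne0$ forces $\rho<1$. If $\tilde Z_1\ne0$ and $\rho\ge1$, then $u^22^sQ^J=1$ for some $s\in S$. Hence
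$$\rho=2^s|Q/K|^J<2^s6^J,$$
which is bounded when $S$ is finite. In both cases, $\tilde Z_i$ is nonzero only at coded inputs with $\rho=O(1)$, and (3) gives the required estimate. Coded inputs with $|t|\le pu$ have $\rho\ge u^{-2}p^{-J}\to\infty$, so $\tilde Z_i$ vanishes on them for large $p$.

*Part 3.* Fix one code $K$ from Lemma 5.1(2). As $p\to\infty$, we have $\rho\to\infty$. By (3) and (4), $\tilde Z_0^2/t^{2k}=(1+O(u))\rho/K\to\infty$.

*Part 4.* Since $J$ is odd, $JL+s$ is even for infinitely many $L$. For each large such $L$, let $p=(JL+s)/2$ and take $K$ from Lemma 5.1(2). Then $u^22^sQ^J=1$, so $\rho=2^s(Q/K)^J>2^s3^J$. Thus $K\le u^{-2/J}$, and $K^2u\to0$ because $J\ge5$. Also $K>2^L/6\to\infty$. We have $\tilde D_1=0$, so (3) and (4) give the inequality. ∎

## 6 Reusing One Variable

We can now state the main theorem.

**Theorem 6.1.** *Work in round-to-nearest-even arithmetic with unbounded exponents. From an index for a computably enumerable set $S\subseteq\mathbb N$, we can compute programs $e_0,e_1$ of the form $\mathbf{mul}\ y\ G$, where $G$ contains only the variable $x$, such that:*

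1. *If $S$ is empty, then $e_0$ is stable. Otherwise $\mathrm{be}_p(e_0)=\infty$ for all large $p$.*
2. *If $S$ is finite, then $e_1$ is uniformly stable. Whether or not $S$ is finite, $\kappa(e_1)\ge2^s/|e_1|$ for every $s\in S$.*

Fix $k,Z_0,Z_1$ from Lemma 5.3.

### 6.1 Removing Constants and Subtraction

Near $x=-1$, rounding can manufacture the constant $-1$. Let
$$\nu(x)=\mathbf{add}\ (\mathbf{add}\ x\ x)\ (\mathbf{mul}\ x\ x),$$
whose exact value is $-1+t^2$. Choose $M=2^r\ge2k$, and let $m$ be the $r$-fold composite of $\nu$. Its exact value is $-1+t^M$. Let $h$ be the program from Section 2.3, with exact value $x+x^2=xt$.

**Lemma 6.2.** *Let $p$ be large and let $x$ be a float. If $|t|^{2k-1}<u$, then $\tilde m=-1$. If $2t^2<u$, then $\tilde h=-t$.*

*Proof.* Suppose $|t|\le1/4$, as either hypothesis implies for large $p$. The number $1-2t$ is a multiple of $2u$ in $[1/2,3/2]$, so it is a float. It lies $t^2$ below $x^2$. Hence
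$$\mathrm{RN}(x^2)=1-2t+\sigma,\qquad0\le\sigma\le2t^2,$$
and $\sigma$ is a multiple of $u$. If $2t^2<u$, then $\sigma=0$ and $\tilde h=-t$.

In general, $-1+\sigma$ is a float, so $\tilde\nu(x)=-1+\sigma$. Iterating gives $\tilde m=-1+\sigma_r$, where $\sigma_r$ is a multiple of $u$ and $0\le2\sigma_r\le(2t)^M$. If $|t|^{2k-1}<u$, then $(2t)^M\le2^M|t|u<u$ for large $p$. So $\sigma_r=0$. ∎

Translate a signed expression $E$ into a program $E^\circ$ by replacing $1$ with $\mathbf{mul}\ m\ m$, and $a\ominus b$ with $\mathbf{add}\ a\ (\mathbf{mul}\ m\ b)$. The exact values of $E$ and $E^\circ$ are congruent modulo $t^M$. Their computed values agree whenever $\tilde m=-1$.

### 6.2 The Programs

To make a square compute a negative value, we evaluate its two factors in different orders:
$$U=\big((1\ominus(Z_0\oplus Z_0))\ominus1\big)\oplus Z_0,\qquad V=\big((1\ominus1)\ominus(Z_0\oplus Z_0)\big)\oplus Z_0.$$
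Both have exact value zero. The programs $U^\circ$ and $V^\circ$ differ only in the order of summation, so they have the same exact polynomial. However, for large $p$ and $|t|\le1/4$, Lemma 5.3(1) and (R3) give $\tilde U=\tilde Z_0$ and $\tilde V=-\tilde Z_0$.

Let $H$ be a product of $k$ copies of $h$. Define
$$G_0=\mathbf{add}\ (\mathbf{mul}\ H\ H)\ (\mathbf{mul}\ U^\circ\ V^\circ),\qquad G_1=\mathbf{add}\ (\mathbf{mul}\ H\ H)\ (\mathbf{mul}\ Z_1^\circ\ Z_1^\circ),$$
and $e_i=\mathbf{mul}\ y\ G_i$.

For either $i$, the exact value of $G_i$ has the form
$$g=(xt)^{2k}+z^2=t^{2k}w,\qquad w=x^{2k}+(z/t^k)^2,$$
where $z$ is a polynomial divisible by $t^M$. Thus $g\ge0$, its real zeros are $0$ and $-1$, and $w(-1)=1$.

Let $\Pi$ be the computed value of the second summand of $G_i$. By (R1),
$$\tilde G_i=(1+O(u))\big((1+O(u))\,\tilde h^{2k}+\Pi\big).\tag{5}$$
We have two estimates for $\Pi$. By (1), each of its factors is $z+O(u)$ when $|t|\le1/4$. So
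$$\Pi=z^2+O(u|t|^M+u^2)\qquad\text{if }|t|\le1/4.\tag{6}$$
By Lemma 6.2, for large $p$,
$$\Pi=\mp(1+O(u))\,\tilde Z_i^2\qquad\text{if }|t|^{2k-1}<u,\tag{7}$$
with the minus sign for $i=0$ and the plus sign for $i=1$.

### 6.3 Upper Bounds

The simulation of subtraction can fail when $x$ is not very close to $-1$. The next proof shows that the crude estimate (6) suffices on all such inputs.

**Lemma 6.3.** *If $Z_i$ is quiet, then $e_i$ is stable.*

*Proof.* Let $p$ be large. Inputs with $x=0$ are their own witnesses. For $x\ne0$, it suffices to find $\tilde x$ with $RP(x,\tilde x)=O(u)$ and $\tilde G_i=(1+O(u))g(\tilde x)$. The remaining relative error can then be pushed onto $y$.

Near $-1$, put $\psi=t\,w^{1/(2k)}$. This function is smooth, with $g=\psi^{2k}$ and $\psi=t+O(t^2)$. Fix $0<t_0\le1/4$ such that $\psi'\ge1/2$ for $|t|\le2t_0$.

**Case $|t|\ge t_0$.** The ratio $g(|x|)/g(x)$ is continuous on these nonzero inputs and tends to $1$ at $0$ and $\pm\infty$. It is therefore bounded, and (1) lets us take $\tilde x=x$.

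In the other two cases, we show that
$$\tilde G_i=(\psi(x)+O(u))^{2k}.\tag{8}$$
Since $\psi'\ge1/2$, this yields $\tilde x=x+O(u)$ with $g(\tilde x)=\tilde G_i$. Since $|x|\ge3/4$, we also have $RP(x,\tilde x)=O(u)$.

**Case $|t|\le pu$.** Lemma 6.2 gives $\tilde h=-t$. Quietness and (7) give $\Pi=0$. So $\tilde G_i=(1+O(u))t^{2k}$. As $t^2=O(u)$, we have $t=\psi(x)+O(u)$, and (8) follows.

**Case $pu<|t|<t_0$.** We claim that
$$\Pi=z^2+O(u|t|^{2k-1}).$$
If $|t|^{2k-1}\ge u$, this follows from (6). Otherwise, quietness and (7) give $\Pi=O(u|t|^{2k-1})$, while $z^2=O(t^{4k})=O(u|t|^{2k-1})$. This proves the claim.

By (1), $\tilde h=xt+O(u)$. Substituting both estimates into (5) gives
$$\tilde G_i=g(x)+O(u|t|^{2k-1})=\psi(x)^{2k}\big(1+O(u/|t|)\big).$$
Here $u/|t|<1/p$, so the last factor is positive and its $2k$-th root is $1+O(u/|t|)$. Since $\psi=O(|t|)$, we obtain (8). ∎

Together with Lemma 5.3(2), this gives stability in both parts of Theorem 6.1. Uniform stability of $e_1$ then requires only that we handle finitely many small precisions. The routine proof is in Appendix A.

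**Lemma 6.4.** *For every fixed $p\ge2$, we have $\mathrm{be}_p(e_1)<\infty$.*

### 6.4 Lower Bounds

*Proof of Theorem 6.1.* Only the lower bounds remain. We take $y=1$ and the inputs $x=-1+Ku$ from Lemma 5.3(3) or (4). For large $p$ they satisfy $2t^2<u$, so $\tilde h=-t$ and (7) applies.

For part 1, let $S$ be nonempty. Then $\Pi/t^{2k}\to-\infty$, so the output of $e_0$ is negative for all large $p$ by (5). Every $\tilde y$ at finite distance from $1$ is positive, and $g\ge0$. Hence no witness lies at finite distance.

For part 2, let $s\in S$. By (5), (7) and Lemma 5.3(4),
$$\tilde G_1\ge(1-O(u))\,t^{2k}\,(1+2^s/K).$$
Suppose $\kappa(e_1)<\alpha<\infty$. For large $p$ there is a witness within $\alpha\varepsilon$. It satisfies $\tilde G_1=(1+O(u))g(\tilde x)$ and
$$|\tilde x+1|\le t+(\alpha+o(1))u=t\Big(1+\frac{\alpha+o(1)}K\Big).$$
Also $w(\tilde x)=1+O(t)$. Because $K^2u\to0$, both $u$ and $t$ are $o(1/K)$. Dividing by $t^{2k}$ and using $K\to\infty$, we obtain
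$$1+\frac{2^s-o(1)}K\ \le\ \frac{\tilde G_1}{t^{2k}}\ \le\ 1+\frac{2k\alpha+o(1)}K.$$
Thus $\alpha\ge2^s/(2k)$. The program $e_1$ contains $2k$ copies of $h$, so $2k\le|e_1|$. ∎

### 6.5 Consequences for Automated Analysis

A set is in $\Sigma^0_2$ if membership has the form $\exists a\,\forall b$ followed by a decidable predicate. The set FIN of indices of finite computably enumerable sets is $\Sigma^0_2$-complete [17]. In particular, it is not computably enumerable, and it is undecidable even with an oracle for the halting problem.

**Corollary 6.5.** *In the arithmetic of Theorem 6.1, consider the programs $\mathbf{mul}\ y\ G$ where $G$ contains only $x$.*

1. *Stability and uniform stability are both $\Sigma^0_2$-complete.*
2. *Any algorithm that accepts only stable programs fails to accept infinitely many uniformly stable ones, even if it is allowed to run forever.*
3. *No computable function $b$ satisfies $\kappa(e)\le b(|e|)$ for all uniformly stable $e$.*

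*Proof.* By Theorem 6.1, $e_1$ is uniformly stable if $S$ is finite, and unstable if $S$ is infinite. This gives hardness in part 1.

For membership, note that $\ln(1+u)$ and $\varepsilon$ are within constant factors of each other. So $e$ is stable exactly when there are integers $\alpha,p_0$ such that, for all $p\ge p_0$ and all inputs, some witness is obtained by scaling each coordinate by a factor in $[(1+u)^{-\alpha},(1+u)^\alpha]$. Given $\alpha$, $p$ and the input, this is a first-order statement about the real field with rational coefficients. It is decidable by Tarski's theorem. For uniform stability, fix $p_0=2$.

If part 2 failed, we could add the finitely many missing programs to those accepted and enumerate FIN.

For part 3, given a Turing machine, let $S$ consist of its running time if it halts, and be empty otherwise. Then $e_1$ is uniformly stable. The inequality $2^s\le|e_1|\,b(|e_1|)$ would bound the running time and so decide the halting problem. ∎

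**Remark 6.6.** An $(\alpha,\beta)$-relational lens [19] must supply a preimage within $\alpha\varepsilon$ of the input for every value within $\beta\varepsilon$ of the computed output. This implies stability. Conversely, the stable programs in our reductions have such lenses for every fixed $\beta$. In Section 4, use the parameter $\theta$ in the proof of Lemma 3.2. In Section 6, rescale $\tilde y$. So both hardness results also apply to the existence of a relational lens with a prescribed $\beta$ and some precision-independent $\alpha$.

## 7 Related Work

**Automated Backward Error Analysis.** The closest work is that of Zielinski and Hsu [19], whose language and error metric we use, and its predecessor Bean [9]. Both give sound sufficient conditions for stability. Lemma 3.1 is the classical reasoning they automate, and Theorem 3.4(1) is elementary. Miller and Spooner [13] estimate backward error by comparing derivatives with respect to rounding errors and data. Our flow test is a uniform version of that comparison, integrated to produce exact witnesses. We know of no published hardness or undecidability theorem for backward stability of a given loop-free program.

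**Models of Stability.** Beltrán, Noferini and Vannieuwenhoven [1] also define stability over all sufficiently large precisions with unbounded exponents. Demmel, Dumitriu and Holtz [3] ask which polynomials can be evaluated accurately when rounding errors are arbitrary small reals. In such a model, stability of a given program is a first-order sentence about the reals, and hence decidable. Corollary 6.5 shows that no decidable error model captures exactly the programs that are stable under round-to-nearest-even.

**Undecidability from Rounding.** Lefaucheux et al. [11] prove reachability undecidable for floating-point linear dynamical systems, using unbounded iteration. Encoding Diophantine equations through integer parts is an established technique; recent examples are [8, 10]. Ibarra and Leininger [7] show that equivalence of straight-line integer programs with arithmetic and floor division is undecidable with two inputs, but decidable with one. Our decoding uses a single input because floating-point addition also exposes the position of a number's leading bit. The proof of Theorem 6.1 must further control the error on every input, and make its size track an element of $S$ regardless of the size of the Diophantine solution. That last step is what yields $\Sigma^0_2$-hardness.

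**Floating-Point Techniques.** The expression $(a\oplus b)\ominus a$ and the recovery of a rounding error in $\eta$ come from Dekker's algorithm [2]. Rump, Ogita and Oishi [15] use the same expression to extract leading bits. The iteration $\nu$ is the Newton iteration for the reciprocal of $-1$. For general background, see [5, 6], and for the positive form of one-in-three satisfiability, see [4, problem LO4].

## 8 Conclusion and Future Directions

We have shown that two small relaxations of the single-use discipline make backward stability hard. A second use of each variable gives coNP-hardness. Under round-to-nearest-even with growing precision, unrestricted use of one variable out of two gives $\Sigma^0_2$-completeness and rules out any sound and complete analysis. The programs in the second construction are very large, and neither result limits what tools can do on typical code. Two questions remain open.

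**Bounded Reuse.** We do not know whether stability under round-to-nearest is decidable when every variable occurs at most twice, or at most some fixed number of times.

**Other Rounding Modes.** Theorem 4.1 applies to any rounding that satisfies Olver's model. The proof of Theorem 6.1 uses round-to-nearest-even throughout, and we have not extended it to directed rounding.

## References

1. C. Beltrán, V. Noferini and N. Vannieuwenhoven. When can forward stable algorithms be composed stably? arXiv:2109.10610.
2. T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.* 18, 1971.
3. J. Demmel, I. Dumitriu and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.
4. M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
5. D. Goldberg. What every computer scientist should know about floating-point arithmetic. *ACM Comput. Surv.* 23, 1991.
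6. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
7. O. H. Ibarra and B. S. Leininger. Straight-line programs with one input variable. *SIAM J. Comput.* 11, 1982.
8. D. Jovanović. Nonlinear arithmetic with SMTLIB division is undecidable. arXiv:2605.26181.
9. A. E. Kellison, L. Zielinski, D. Bindel and J. Hsu. Bean: A language for backward error analysis. *Proc. ACM Program. Lang.* 9 (PLDI), 2025.
10. J. Konieczny. Decidability of extensions of Presburger arithmetic by generalised polynomials. arXiv:2402.09647.
11. E. Lefaucheux, J. Ouaknine, D. Purser and M. Sharifi. Model checking linear dynamical systems under floating-point rounding. arXiv:2211.04301.
12. Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
13. W. Miller and D. Spooner. Algorithm 532: Software for roundoff analysis. *ACM Trans. Math. Softw.* 4, 1978.
14. F. W. J. Olver. A new approach to error arithmetic. *SIAM J. Numer. Anal.* 15, 1978.
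15. S. M. Rump, T. Ogita and S. Oishi. Accurate floating-point summation, part I: Faithful rounding. *SIAM J. Sci. Comput.* 31, 2008.
16. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
17. R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
18. L. N. Trefethen and D. Bau. *Numerical Linear Algebra.* SIAM, 1997.
19. L. Zielinski and J. Hsu. Synthesizing backward error bounds, backward. arXiv:2604.15633.

## Appendix A: Small Precisions

*Proof of Lemma 6.4.* Fix $p$, and write $g=\sum_jg_jx^j$. By Lemma 3.1, $\tilde G_1=\sum_jr_j(x)g_jx^j$, where the factors $r_j(x)$ lie between positive constants. When $|x|$ is sufficiently small or sufficiently large, the lowest or highest nonzero term dominates both sums. For these nonzero $x$, the ratio $\tilde G_1/g(x)$ lies between positive constants. We keep $x$ and rescale $y$ by a bounded factor. Inputs with $x=0$ are their own witnesses.

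Only finitely many floats $x$ remain. Each has $\tilde G_1\ge0$, since $\tilde G_1$ is a rounded sum of rounded squares. If $\tilde G_1>0$, choose any $\tilde x\ne-1$ with the sign of $x$. Then rescale $y$ by $\tilde G_1/g(\tilde x)$ and by the final rounding factor. If $\tilde G_1=0$, then $x<0$, because positive inputs give positive outputs. In that case, take $\tilde x=-1$ and keep $y$. In both cases the distance is bounded independently of $y$. ∎
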